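# Prior-Free Truthful Bandwidth Sharing without Money: A Threshold at Three Operators for Smooth Concave QoE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandwidth sharing between competing operators that carry real-time video. Each operator's Markov traffic, traffic statistics and Quality of Experience (QoE) curves are private. No money changes hands, and operators maximize long-run average QoE. We ask how much of the gain from sharing survives when honest reporting must be optimal and no operator may do worse than on its own.

For concave QoE curves whose relative curvature lies between known positive bounds, the answer changes at three operators. With three or more, we give an online policy under which every group of operators keeps a constant fraction of the normalized gain it could get by pooling. The constant is small, but depends only on the number of operators and the curvature bounds. With two operators no constant fraction is possible, even for logarithmic QoE: for loads in a bounded range, the best fraction of a small gain $G$ is $\Theta(1/\log(1/G))$.

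For logarithmic QoE and $m\ge3$ operators, no truthful policy can promise every operator more than $1-1/(m-1)^2$ of its gain under full pooling. A simple token policy approaches this value as load swings shrink.

## I. Introduction

This paper concerns competing wireless operators that share bandwidth to carry real-time video. A real-time packet is useless after its deadline, so an operator cannot absorb a burst by queueing it. It can instead borrow timeslots from an operator that is lightly loaded at the same place and time. George and Joseph [1] found QoE improvements of up to ninety percent from such sharing. They also gave a near-optimal online policy that needs no traffic statistics.

That policy takes the operators' traffic and quality functions as given, although competitors hold them privately. The incentive offered in [1] is a balance constraint: in the long run, each operator gives another as many timeslots as it receives.

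Balance neither protects an operator nor keeps it honest. Suppose two operators serve two regions, and let $x,x'$ be an operator's bandwidth in them relative to its own holding. Let the two QoEs be

$$\tfrac32\ln x+\tfrac12\ln x'\qquad\text{and}\qquad\tfrac54\ln x+\tfrac34\ln x'.$$

Under balance, an operator can gain only by taking more of the first region, and the other then loses. The balanced optimum hurts operator 2. If operator 2 triples the qualities it reports, the trade reverses in its favour. Yet dividing each region in proportion to the weights would help both.

We therefore ask how much of the sharing gain can be kept by a policy that uses no money and no prior, makes honesty optimal, and hurts no operator. Exact efficiency is known to conflict with such requirements [6]. We show that a constant fraction of the gain does not, once there are three operators.

### A. Main Contributions

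1. For $m\ge3$ operators with private concave QoE curves of bounded relative curvature, we give a truthful online policy that keeps a constant fraction of every coalition's pooling gain (Theorem 1). The fraction does not depend on the number of regions, the loads, their correlation or their mixing times. An honest operator does not lose even if all the others collude.
2. For two operators with loads in a bounded range, we show that the best fraction of a small gain $G$ is $\Theta(1/\log(1/G))$ (Theorem 2). The converse covers all randomized, history-dependent policies, and needs only two regions with constant traffic and logarithmic QoE.
3. For logarithmic QoE, we determine the best fraction that can be promised to each operator in the limit of small load swings (Theorem 3). It is $1-1/(m-1)^2$, which is $3/4$ for three operators and $8/9$ for four.

We treat timeslots as divisible and allow some to stay unused. We keep the packet deadlines of [1], but impose neither its balance constraint nor its constraint on the fraction of packets of acceptable quality.

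### B. Organization of the paper

Section II reviews related work, and Section III gives the model. Section IV presents the general policy with Theorems 1 and 2. Section V treats logarithmic QoE, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

**On sharing between operators:** The model of [1], [2] builds on the deadline model of [3] and treats operators as cooperative. Teng, Guo and Honig [4] let strategic operators borrow spectrum and repay it in kind, an idea we also use. They obtain a truthful equilibrium for two-level i.i.d. traffic, with parameters chosen for the given model. Hailu et al. [5] obtain dominant strategies for two operators under instantaneous reciprocity. Our question is the worst-case fraction of the pooling gain when the model itself is private.

**On exchange without money:** Hurwicz [6] showed that efficiency, truthfulness and voluntary participation are incompatible in exchange economies. Barberà and Jackson [7] showed, under further axioms, that truthful exchange must use fixed proportions. Their preferences have no curvature bounds, and they allow no disposal. Cole, Gkatzelis and Goel [8] discard resources to obtain truthfulness, as we do. They guarantee $1/\mathrm e$ of each agent's proportionally fair utility, which can be less than the utility of its endowment.

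**On repeated allocation:** Near efficiency is possible when the designer knows the distributions [9]–[11]. Csóka [12] and Lin et al. [13] remove this knowledge and let each agent secure a constant fraction of a benchmark for total utility. These are security guarantees, and they do not assert that honesty is a best response. For capped linear utilities, where spare resources are worthless to their owner, max-min sharing is truthful and efficient [14].

**On trade with money:** The mechanisms of [16]–[18] approach the full gains from trade in large markets. Blumrosen and Dobzinski [19] approximate total welfare without a prior. For bilateral trade of an indivisible good, see the impossibility results in [20]–[22].

Our loans borrow three ideas: Vickrey pricing [15], a price set by a non-trader [16], and a price that rises with quantity [18]. Our token policy is an exponentiated form of a no-arbitrage wagering rule [23] with the logarithmic score. Linear equilibria of markets with money and quadratic utilities also need three traders, and give rise to the fraction $1-1/(m-1)^2$ under private values [24], [25]. Here that fraction is approached without money and bounds every truthful policy. We know of no earlier truthful, voluntary, prior-free mechanism without money that keeps a constant fraction of the gains from trade for smooth private utilities and a fixed number of traders.

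## III. System Model

**Table I: Notation**

| Notation | Description |
|---|---|
| $\mathcal O$, $m$, $R$ | Set of operators, its size, and the number of regions |
| $x_i$ | Bandwidth of operator $i$, relative to its own holding |
| $u_i$, $V_i$ | Its current QoE curve and its average QoE curve |
| $g_i$ | Its load, $u_i'(1)$ |
| $\alpha,\beta$ | Bounds on relative curvature |
| $G_i$ | Its long-run gain from sharing |
| $G^*(\mathcal C)$ | Largest total gain available to a coalition $\mathcal C$ |

There are $m\ge2$ operators and $R$ regions. A *frame* is one period in one region, and each operator owns $T$ timeslots in every frame. Packets arrive at the start of a period and expire at its end.

**Packet arrivals:** The traffic of each operator, over all regions, is a stationary irreducible finite Markov chain. The chains are jointly stationary and may be correlated.

**Quality of Experience:** With $xT$ timeslots in frame $s$, operator $i$ obtains QoE $u_{i,s}(x)$. This curve is concave, nondecreasing, finite for $x>0$, and determined by the region and the operator's current state. In the model of [1],

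$$u_{i,s}(x)=\max\Big\{\sum\nolimits_nQ_n(\tau_n):\ \tau_n\ge0,\ \sum\nolimits_n\tau_n\le xT\Big\},\tag{1}$$

where $n$ ranges over the clients with a packet and $Q_n$ is perceived quality.

**Curvature:** Fix public constants $\beta\ge2$ and $0<\alpha\le\beta$, and let $J=[1-1/\beta,\,1+1/\beta]$. A curve $u$ is *regular* if $u'$ is Lipschitz on $J$ and

$$\alpha u'\le-u''\le\beta u'\quad\text{almost everywhere on }J.\tag{2}$$

The constant curve of an idle operator is regular, and so are nonnegative combinations of regular curves. The H.264 model of [1] with $n\le30$ identical active clients gives $-u''/u'=1/(x+0.01n)$, so it is regular with $\alpha=1/2$ and $\beta=2$.

**Load:** Applied to curves or loads, $\mathbb E$ averages over the stationary law and a uniformly random region. Let $V_i=\mathbb Eu_i$, and call $g_i=u_i'(1)$ the *load*. We assume $\mathbb Eg_i>0$ and choose each operator's unit of QoE so that

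$$\mathbb Eg_i=V_i'(1)=1.$$

All gains are thus measured in equivalent spectrum. A gain of $0.01$ is worth as much, at the margin, as one percent more bandwidth everywhere.

### A. Bandwidth Sharing Model

An allocation is *feasible* if $x_i\ge0$ and $\sum_ix_i\le m$ in every frame. The gain of operator $i$ over the frames of the first $K$ periods is

$$G_i^K=\frac1{KR}\,\mathbb E\sum_s\big[u_{i,s}(x_{i,s})-u_{i,s}(1)\big],\qquad G_i=\liminf_{K\to\infty}G_i^K .$$

A coalition $\mathcal C\subseteq\mathcal O$ that pools its bandwidth with full information gains

$$G^*(\mathcal C)=\mathbb E\max\Big\{\sum_{i\in\mathcal C}[u_i(x_i)-u_i(1)]:\ x_i\ge0,\ \sum_{i\in\mathcal C}x_i\le|\mathcal C|\Big\}.$$

No policy, balanced or not, has total gain above $G^*=G^*(\mathcal O)$.

### B. Truthful Policy

A *policy* is run by a coordinator who knows only $m$, $R$ and the public bounds that define the class of instances. The coordinator collects messages, then chooses and enforces feasible allocations, possibly at random. The policy also prescribes an *honest* strategy for each operator. This strategy uses only that operator's own statistics, curves and observations.

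A policy has the following properties on a class if they hold for every instance in it.

- **Truthful:** when the others are honest, no strategy of operator $i$ raises $G_i^K$ above its honest value by more than $o(1)$.
- **Voluntary:** when all operators are honest, $G_i\ge0$ for all $i$.
- **Safe:** an honest operator has $G_i\ge0$ whatever the others do.

Our policies remain truthful and safe against operators that know everyone's present and future traffic, though not the coordinator's future random draws.

## IV. Online Truthful Sharing Policy

The basic step is a *loan*. A borrower (trader 1) takes timeslots from a lender (trader 2) now. It repays in randomly chosen later frames, $\nu$ of them on average. We call $\nu$ the *duration*.

Trader $i$ is assigned a volume $t_i\ge0$ and a fee $f_i$, which may be negative. The two traders receive

$$(1+t_1-f_1,\ 1-t_2-f_2)\ \text{ now},\qquad(1-t_1-f_1,\ 1+t_2-f_2)\ \text{ in each repayment frame}.\tag{3}$$

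They stay within their joint holding exactly when

$$|t_1-t_2|\le f_1+f_2.\tag{4}$$

Trader $i$ values the terms $(t,f)$ at

$$U_i(t,f)=A_i(1+t-f)+B_i(1-t-f),$$

where $(A_1,B_1)=(u_1,\nu V_1)$ and $(A_2,B_2)=(\nu V_2,u_2)$. If $A_i$ and $B_i$ are both constant on $J$, the trader is indifferent, and the coordinator uses $A_i(x)=B_i(x)=x$ in their place.

Let $I_i(t)$ be the fee at which $U_i(t,I_i(t))=U_i(0,0)$. Its derivative $b_i=I_i'$ is the trader's marginal willingness to pay. Put $\kappa=112\beta$ and

$$\begin{aligned}\varphi(b)&=\min(b,2b),&W(t)&=\kappa t&&\text{if }m\ge3,\\ \varphi(b)&=b,&W(t)&=\kappa t\ln(1/t)&&\text{if }m=2.\end{aligned}$$

Let $\psi=\varphi^{-1}$, and let $\bar t$ be the smallest solution of $W(t)=3$. With $j$ denoting the other trader, the *tariff* and the terms of trader $i$ are

$$F_i(t)=\int_0^t\psi\big(W(s)-\varphi(b_j(s))\big)\,ds,\qquad t_i=\arg\max_{0\le t\le\bar t}U_i(t,F_i(t)),\qquad f_i=F_i(t_i).\tag{5}$$

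For $m\ge3$, a *team* is an ordered triple of distinct operators: a borrower, a lender and a *referee*. For $m=2$, it is an ordered pair. Epoch $e=1,2,\dots$ consists of $e$ consecutive periods. Put $N_e=\lambda(e+1)R$, where

$$\lambda=\frac{\lfloor m/3\rfloor}{2m(m-1)(m-2)}\ \text{ if }m\ge3,\qquad\lambda=\frac14\ \text{ if }m=2.$$

---

**Online Loan Policy**

In each frame of epoch $e$:

1. Every operator reports regular curves $(u_i,V_i)$ with $V_i'(1)=1$. Honest operators report their true curves.
2. The coordinator orders the operators uniformly at random, cuts the list into as many disjoint teams as possible, and tosses a fair coin.
3. On heads, each team requests a loan. Its duration $\nu$ is the referee's reported load, or $1$ if $m=2$. The request is refused if it would take the total duration of the team's loans in this epoch above $N_e$. Otherwise the loan is made, with terms (5) computed from the reports.
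4. On tails, each team picks at most one of its loans from epoch $e-1$, each with probability $\nu/N_{e-1}$. The frame is a repayment frame for that loan.

Every operator that is not trading or repaying keeps $x_i=1$.

---

A trader cannot influence its own tariff, which makes honesty optimal. The difficulty is (4), because the two traders choose separately and there is no money to cover a mismatch.

The wedge $W$ provides the cover. Each trader is credited with the whole surplus of the trade, so that surplus must be financed twice. A linear wedge just achieves this for linear utilities and leaves nothing for curvature. The referee supplies an exchange rate that neither trader controls, and the kink of $\varphi$ at that rate creates the missing margin. Without a referee, we pay for the margin with a logarithmic factor in the wedge.

### A. Optimality

**Theorem 1.** *Let $m\ge3$, and let all curves be regular. The loan policy is feasible for all reports, truthful and safe. Under honest play, every coalition $\mathcal C\subseteq\mathcal O$ obtains*

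$$\sum_{i\in\mathcal C}G_i\ \ge\ \frac{\alpha}{150000\,m\beta^2}\;G^*(\mathcal C).$$

The constant is small and has not been optimized. Its significance is that it holds uniformly over all traffic, including idle operators and unbounded peak-to-average ratios. With two operators, no such constant exists.

**Theorem 2.** *Let $m=2$ and $L>1$.*

*(a) For regular curves, the loan policy is feasible for all reports, truthful and safe. If all loads lie in $\{0\}\cup[1/L,L]$ and $G^*>0$, then honest play gives each operator*

$$G_i\ge\frac{c\,G^*}{\ln(2+1/G^*)},$$

*where $c>0$ depends only on $\alpha$, $\beta$ and $L$.*

*(b) Consider the instances with two regions, constant traffic and curves $g\ln x$, $g\in[1/L,L]$. For every policy that is truthful and voluntary on them, there are such instances with arbitrarily small $G^*>0$ and*

$$G_1+G_2\le\frac{200\,G^*}{\ln(1/G^*)}.$$

Logarithmic curves are regular whenever $\alpha\le2/3$, so the two parts then match in order.

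## V. Performance evaluation

This section evaluates analytically how large the fraction can be for logarithmic QoE.

### A. Settings

Let $u_i(x)=g_i\ln x$, up to an additive constant. This is (1) for logarithmic client qualities with arbitrary weights and channel rates. It is also the model fitted in [1] if the offset inside the logarithm is dropped.

Assume all loads lie in $[1/L,L]$ for a public $L>1$, and put $\Lambda=L^2$. Write $\bar g$ for the mean load of all operators in a frame. Full pooling allots $x_i=g_i/\bar g$ and gives operator $i$ the gain

$$G_i^*=\mathbb E\big[g_i\ln(g_i/\bar g)\big]\ge0,\qquad\sum_iG_i^*=G^*.$$

---

**Online Token Policy** (with exponent $\epsilon$)

In each frame, operator $i$ bids $\hat g_i\in[1/L,L]$. The honest bid is $g_i$. If its $n$th bid would take the sum of its bids above $n+n^{2/3}$, that bid is replaced by $1/L$. With $\hat g_{-i}$ the mean bid of the others, the allocation is

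$$x_i=(\hat g_i/\hat g_{-i})^\epsilon .$$

---

### B. Results

**Theorem 3.** *Let $m\ge3$, with logarithmic curves and loads in $[1/L,L]$.*

*(a) Suppose that*

$$0<\epsilon\le1-\frac2m\qquad\text{and}\qquad\frac{\Lambda^\epsilon-1}{\epsilon}\le\frac{m(\Lambda-1)}{\Lambda+m-1}.\tag{6}$$

*Then the token policy is feasible for all bids, truthful and safe. Honest play gives every operator*

$$G_i\ge\frac{\epsilon\,m\,(m-1+1/\Lambda)}{(m-1)^2}\,G_i^*.$$

*As $L\downarrow1$, the exponent can be chosen so that this fraction tends to $1-1/(m-1)^2$.*

*(b) For every $L>1$, if a truthful policy gives $G_i\ge c\,G_i^*$ for all $i$ on all such instances with two regions and constant traffic, then $c\le1-1/(m-1)^2$.*

Table II evaluates the theorem. With four operators whose loads stay in a range of ratio two, each keeps at least 62% of its pooling gain. No truthful policy can promise 89%.

**Table II: Guaranteed fraction of each operator's pooling gain (exponent in parentheses)**

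| $m$ | $\Lambda=4$ | $\Lambda=2$ | $\Lambda=1.5$ | Limit $\Lambda\downarrow1$, and upper bound |
|---|---|---|---|---|
| 3 | 0.18 (0.11) | 0.41 (0.22) | 0.54 (0.27) | 3/4 |
| 4 | 0.41 (0.29) | 0.62 (0.40) | 0.71 (0.44) | 8/9 |
| 5 | 0.54 (0.41) | 0.71 (0.51) | 0.80 (0.55) | 15/16 |

## VI. Conclusion

For regular QoE curves, three competing operators can keep a constant fraction of the sharing gain with honest reporting, no money and no prior. Two operators must lose a logarithmic factor on small gains. For logarithmic QoE and small load swings, the best per-operator fraction tends to $1-1/(m-1)^2$.

The best constant for general curves remains open, as does the exact fraction for large load swings. It would also be useful to add the timely delivery constraint of [1], which makes the per-frame objective non-concave.

## Appendix

We first collect some facts and prove four lemmas. The theorems follow in Sections C–E.

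### A. Notation and simplifications

The following facts hold for both choices of $(\varphi,W)$.

The slopes of $\varphi$ lie in $[1,2]$, and those of $\psi$ in $[1/2,1]$. We have $\bar t\le3/\kappa<\mathrm e^{-2}$. On $(0,\bar t\,]$, the wedge $W$ is concave, $W(t)\ge\kappa t$, and $W(t)/\sqrt t$ is nondecreasing.

The marginal willingness to pay at $(t,f)$ is

$$\mu_i(t,f)=\frac{A_i'(1+t-f)-B_i'(1-t-f)}{A_i'(1+t-f)+B_i'(1-t-f)}\in[-1,1].$$

Thus $I_i$ solves $I_i'=\mu_i(t,I_i)$ with $I_i(0)=0$, and $b_i(t)=\mu_i(t,I_i(t))$.

Since $|b_i|\le1$ and $|F_i'|\le5$, we only use points with $0\le t\le\bar t$ and $|f|\le5\bar t$. All allocations are then within $18/\kappa$ of $1$, so they lie in $J$. By (2), the derivative of each curve there is at least $\mathrm e^{-18/112}>5/6$ times its value at $1$.

Either $\mu_i\equiv\pm1$, or $\mu_i=\tanh\big(\tfrac12(\ln A_i'-\ln B_i')\big)$. By (2), the slopes of $\ln A_i'$ and $\ln B_i'$ lie in $[-\beta,0]$. Hence $\mu_i$ is $(\beta/2)$-Lipschitz in $f$.

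Along the curve $f=I_i(t)$, the argument of $A_i'$ rises at rate $1-b_i$ and that of $B_i'$ falls at rate $1+b_i$. Hence $b_i$ is nonincreasing and $\beta$-Lipschitz. In particular, both tariffs are strictly convex.

Finally, put

$$\Delta=\varphi(b_1(0))+\varphi(b_2(0)),\qquad w_i=A_i'(1)+B_i'(1),\qquad\Pi_i=U_i(t_i,f_i)-U_i(0,0).$$

### B. Intermediate results

The first lemma shows that the two separate choices in (5) fit together.

**Lemma 1.** *The terms (5) satisfy (4), and $\Pi_i\ge0$. If $\Delta>0$, then*

$$\Pi_i\ge\frac{w_i\Delta^2}{8\kappa}\quad(m\ge3),\qquad\Pi_i\ge\frac{w_i\Delta^2}{8\kappa\ln(4\kappa^2/\Delta^2)}\quad(m=2).$$

*Proof.* The choice $t=0$ is available, so $\Pi_i\ge0$. The function $U_i$ is concave and strictly decreasing in $f$, so $U_i(t,F_i(t))$ is strictly concave in $t$. Its derivative has the sign of $\mu_i(t,F_i(t))-F_i'(t)$. At $t=0$ this is the sign of $\Delta$. At $\bar t$ it is negative, since $F_i'(\bar t)\ge2$.

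If $\Delta\le0$, both traders choose $t=0$ and we are done. So assume $\Delta>0$. Then $0<t_i<\bar t$ and

$$F_i'(t_i)=\mu_i(t_i,f_i).\tag{7}$$

*Step 1: a common target.* Let $h=\varphi(b_1)+\varphi(b_2)-W$. It is strictly decreasing, with $h(0)=\Delta>0>h(\bar t)$. Let $t^*$ be its zero, and put $W^*=W(t^*)$. Each $\varphi(b_i)$ is nonincreasing and $2\beta$-Lipschitz, so

$$|W(t)-W^*|\le|h(t)|\le|W(t)-W^*|+4\beta|t-t^*|.\tag{8}$$

Let $S_i=I_i-F_i$. Then $S_i'=\psi(\varphi(b_i))-\psi(W-\varphi(b_j))$ has the sign of $h$, and $|h|/2\le|S_i'|\le|h|$. So $S_i$ is largest at $t^*$.

For $s\le t^*$ we have $W^*s/t^*\le W(s)\le W^*\sqrt{s/t^*}$. Integrating (8) over $[0,t^*]$ gives

$$\tfrac16t^*W^*\le S_i(t^*)\le\tfrac12t^*W^*+2\beta t^{*2}\le t^*W^*.\tag{9}$$

*Step 2: both choices are near the target.* Since $\Pi_i\ge0$, we have $0\le S_i(t_i)\le t^*W^*$. By (7) and (8),

$$|W(t_i)-W^*|\le2|S_i'(t_i)|=2\big|\mu_i(t_i,I_i(t_i))-\mu_i(t_i,f_i)\big|\le\beta S_i(t_i)\le\beta t^*W^*.$$

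As $W(t)/\sqrt t$ is nondecreasing, it follows that $|\sqrt{t_i/t^*}-1|\le\beta t^*\le1$.

Also, $|F_i'|\le1$ at $t_i$ by (7), and at $t^*$ because $F_i'(t^*)=b_i(t^*)$. By convexity the same bound holds between these points. Therefore

$$|f_i-F_i(t^*)|\le|t_i-t^*|\le3\beta t^{*2}.\tag{10}$$

*Step 3: the fees at the target leave a margin.* Put $v_i=\varphi(b_i(t^*))$, so that $v_1+v_2=W^*$. For $s\le t^*$ we have $\varphi(b_j(s))\le v_j+2\beta(t^*-s)$. Hence

$$F_1(t^*)+F_2(t^*)\ge P-2\beta t^{*2},\qquad\text{where }P=\sum_{j=1}^2\int_0^{t^*}\psi(W(s)-v_j)\,ds.$$

If $m\ge3$, then $\psi(z)+\psi(-z)=|z|/2$, and the interval $[-v_2,v_1]$ has length $\kappa t^*$. So

$$P=\frac1\kappa\int_{-v_2}^{v_1}\big[\psi(z)+\psi(-z)\big]dz=\frac1{2\kappa}\int_{-v_2}^{v_1}|z|\,dz\ge\frac{\kappa t^{*2}}8.$$

If $m=2$, then $P=2\int_0^{t^*}W(s)\,ds-t^*W^*=\kappa t^{*2}/2$.

In both cases $F_1(t^*)+F_2(t^*)\ge12\beta t^{*2}$. By (10),

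$$f_1+f_2\ge6\beta t^{*2}\ge|t_1-t_2|,$$

which is (4).

*Step 4: the gain.* Trader $i$ could choose $t^*$. Using (9),

$$\Pi_i\ge U_i(t^*,F_i(t^*))-U_i(t^*,I_i(t^*))\ge\tfrac56w_iS_i(t^*)\ge\tfrac5{36}w_it^*W^*.$$

By (8), $\Delta\le W^*+4\beta t^*\le\frac{29}{28}W^*$. Hence $\Pi_i\ge\frac18w_i\Delta^2\,t^*/W^*$.

If $m\ge3$, then $W^*/t^*=\kappa$. If $m=2$, then $\Delta/2\le W^*\le\kappa\sqrt{t^*}$, so $W^*/t^*=\kappa\ln(1/t^*)\le\kappa\ln(4\kappa^2/\Delta^2)$. ∎

The next lemma shows that random repayment makes $U_i$ the correct value of a loan. In it, $\Pi_i$ is evaluated with operator $i$'s true curves, whatever it reported.

**Lemma 2.** *Under the loan policy and any strategies,*

$$G_i^K=\frac1{KR}\,\mathbb E\sum\Pi_i+o(1),$$

*where the sum is over the loans of the first $K$ periods in which $i$ trades. Under honest play,*

$$G_i=\lambda\,\mathbb E\sum_{\rm teams}\Pi_i,$$

*where the sum is over all teams in which $i$ trades, and $\Pi_i$ refers to the loan that team would request in the current frame.*

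*Proof.* In each frame, a given team is formed with a given side of the coin with probability $\lambda$. Condition on all traffic and on the history through epoch $e$. Each of the $(e+1)R$ frames of epoch $e+1$ then repays a given loan of epoch $e$ with probability

$$\lambda\nu/N_e=\nu/((e+1)R).$$

Let $y\in J$ be operator $i$'s repayment allocation for this loan. Its expected gain from repayment is $\nu$ times the average of $u_{i,s}(y)-u_{i,s}(1)$ over epoch $e+1$. This average differs from $V_i(y)-V_i(1)$ by at most a quantity $\xi_{e+1}$ that depends only on the traffic, and not on $y$. The state space is finite, so the ergodic theorem gives $\mathbb E\xi_e\to0$.

The loans of epoch $e$ have total duration $O(e)$, so their total expected error is $o(e)$. The last two epochs up to period $K$ contribute $O(\sqrt K)$. Summing over epochs proves the first claim.

Now let all operators be honest, and let $Y_e$ be the total duration that a team requests in epoch $e$. Since $\mathbb E\nu=1$, the ergodic theorem and the independence of the draws give $Y_e/N_e\to1$ in $L^1$.

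Let $\nu_{\min}$ and $\nu_{\max}$ be the smallest and largest positive durations. Once a request has been refused, the accepted total exceeds $N_e-\nu_{\max}$. Requests with $\nu=0$ are never refused. So at most $((Y_e-N_e)^++\nu_{\max})/\nu_{\min}$ requests are refused, which is $o(e)$ in expectation. As $\Pi_i$ is bounded, the second claim follows from stationarity. ∎

We next bound the benchmark.

**Lemma 3.** *In each frame, let $i$ have the largest load in $\mathcal C$. For $j\in\mathcal C$, put $D_j=(g_i-g_j)^2/g_i$, or $D_j=0$ if $g_i=0$. Then*

$$G^*(\mathcal C)\le\frac{2\beta}\alpha\,\mathbb E\sum_{j\in\mathcal C}D_j.$$

*Proof.* Since $\sum_{j\in\mathcal C}(x_j-1)\le0$, it suffices to show that for all $x$,

$$u_j(x)-u_j(1)-g_i(x-1)\le2\beta D_j/\alpha.$$

The left side is nonpositive if $x\ge1$ or $g_i=0$. Otherwise write $x=1-z$ with $0<z\le1$. By (2) and concavity, the slope of $u_j$ at $1-z$ is at least

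$$g_j\big(1+\alpha\min(z,1/\beta)\big)\ge g_j(1+\alpha z/\beta).$$

So the left side is at most $(g_i-g_j)z-\alpha g_jz^2/(2\beta)$. If $g_j\ge g_i/2$, maximizing over $z$ gives at most $\beta D_j/\alpha$. If $g_j<g_i/2$, it is at most $g_i-g_j\le2D_j$. ∎

The converses use *test instances* with two regions and constant traffic. Operator $i$ has curve $(1+p_i)\ln x$ in region 1 and $(1-p_i)\ln x$ in region 2. Here $|p_i|\le\eta=\min(1/2,\,1-1/L)$.

**Lemma 4.** *Fix a truthful and voluntary policy and a finite set of test profiles $p$. For each profile there are real numbers $a_i(p)$ and $z_i(p)$ such that $H_i=a_i+p_iz_i$ satisfies $H_i\ge G_i\ge0$ and*

$$\sum_i\mathrm e^{a_i+z_i}\le m,\qquad\sum_i\mathrm e^{a_i-z_i}\le m.\tag{11}$$

*For profiles in the set that differ only in coordinate $i$,*

$$H_i(p_i',p_{-i})\ge H_i(p)+(p_i'-p_i)\,z_i(p).\tag{12}$$

*Proof.* Under honest play, average $\mathbb E\ln x_i$ over the first $K$ periods in each region. These averages are at most $\ln m$. They are bounded below for large $K$, because the policy is voluntary. Pass to a subsequence of horizons along which all of them converge, for every profile in the set. Call the limits $a_i+z_i$ in region 1 and $a_i-z_i$ in region 2.

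Then $G_i^K\to H_i$ along the subsequence, and Jensen's inequality gives (11). An operator of type $p_i'$ can play the honest strategy of type $p_i$. This reproduces the law of the allocations at profile $p$ and earns $a_i(p)+p_i'z_i(p)$ in the limit. Truthfulness gives (12). ∎

### C. Proof of Theorem 1

*Feasibility and incentives.* Teams in a frame are disjoint, so feasibility follows from Lemma 1 applied to the reported curves. An honest trader has $\Pi_i\ge0$ in every loan, whatever the others report. By Lemma 2, the policy is safe.

Suppose all operators except $i$ are honest. As a referee, $i$ keeps $x_i=1$ and affects only teams in which it does not trade. In teams where it trades, its reports do not affect the durations, the refusals or its own tariffs. Any report leads to a point on its tariff, and the honest report leads to the best one. So honesty maximizes $\Pi_i$ in every loan, and Lemma 2 gives truthfulness.

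*Gain.* Fix a frame, and take $i$ and $D_j$ as in Lemma 3. Let $j\in\mathcal C$ have $D_j>0$, and let $\ell\in\mathcal O\setminus\{i,j\}$. Consider the team formed from $\{i,j,\ell\}$ in which the highest load borrows, the lowest lends and the middle one referees. Call these loads $g^+\ge\nu\ge g^-$. Then

$$b_1(0)=\frac{g^+-\nu}{g^++\nu}\ge0,\qquad b_2(0)=\frac{\nu-g^-}{\nu+g^-}\ge0,\qquad\Delta=b_1(0)+b_2(0),$$

with $b_2(0)=0$ if $\nu=0$. There are two cases.

- If $g_\ell\le g_i$, let $i$ be the borrower. Then $w_1\ge g_i$ and $\Delta\ge(g_i-g^-)/(2g_i)\ge(g_i-g_j)/(2g_i)$.
- If $g_\ell>g_i$, then $j$ lends and $\nu=g_i$. So $w_2\ge g_i$ and $\Delta\ge b_2(0)\ge(g_i-g_j)/(2g_i)$.

In both cases, Lemma 1 gives a member of $\mathcal C$ at least $D_j/(32\kappa)$.

There are $m-2$ choices of $\ell$, and each set $\{i,j,\ell\}$ arises from at most two pairs $(j,\ell)$. Since $\lfloor m/3\rfloor\ge m/5$, we have $\lambda(m-2)\ge1/(10m)$. By Lemmas 2 and 3,

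$$\sum_{j\in\mathcal C}G_j\ge\frac{\lambda(m-2)}{64\kappa}\,\mathbb E\sum_{j\in\mathcal C}D_j\ge\frac{\alpha}{1280\,m\kappa\beta}\,G^*(\mathcal C).$$

Finally, $1280\kappa=143360\,\beta$. ∎

### D. Proof of Theorem 2

*(a)* Feasibility, safety and truthfulness follow as in Theorem 1. In a frame with loads $g^+\ge g^-$, the team in which the higher load borrows has $w_1,w_2\ge1$ and

$$\Delta=\frac{2(g^+-g^-)}{(1+g^+)(1+g^-)}.$$

If $g^+>0$, then $g^+\in[1/L,L]$. So Lemma 3 gives $\mathbb E\Delta^2\ge c'G^*$, where $c'=2\alpha/(\beta L(1+L)^4)$.

The function $\Phi(y)=y/(8\kappa\ln(4\kappa^2/y))$, with $\Phi(0)=0$, is increasing and convex on $[0,4]$. Lemmas 1 and 2 and Jensen's inequality give $G_i\ge\frac14\Phi(c'G^*)$, which implies the claim.

*(b) One profile.* Consider a test profile with $0<d=p_1-p_2\le1/4$. Put $q=(p_1+p_2)/2$, $Z=z_1-z_2$ and $y_i^\pm=a_i\pm z_i$. Then

$$H_1+H_2=\frac{dZ}2+\sum_\pm\frac{1\pm q}2\,(y_1^\pm+y_2^\pm).$$

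By (11), $y_1^\pm+y_2^\pm\le-2\ln\cosh\frac{y_1^\pm-y_2^\pm}2$. Both weights $(1\pm q)/2$ are at least $1/4$, and $\ln\cosh$ is even and convex. Hence

$$0\le H_1+H_2\le\frac{dZ}2-\ln\cosh\frac Z2.$$

Since $\ln\cosh1>1/4$, this forces $0\le Z\le2$. In that range $\ln\cosh(Z/2)\ge Z^2/16$, so

$$H_1+H_2\le\frac{dZ}2-\frac{Z^2}{16}\le d^2.\tag{13}$$

*A grid of profiles.* Let $M$ be large, and put $\delta=\eta/(2M)$. For $1\le n\le M$, *level* $n$ consists of the profiles

$$(p_1,p_2)=(k\delta,\,(k-n)\delta),\qquad1\le k\le M+n-1.$$

Apply Lemma 4 to all these profiles. Let $X_n$ and $Z_n$ be the sums of $H_1+H_2$ and of $Z$ over level $n$.

Raising $p_1$ by $\delta$ maps level $n$ injectively into level $n+1$, and so does lowering $p_2$ by $\delta$. Summing (12) over both moves and using $H_i\ge0$ gives

$$\delta Z_n\le X_{n+1}-X_n\qquad(n<M).$$

A level has at most $2M$ profiles. So (13) and the Cauchy–Schwarz inequality give

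$$X_n\le\frac{n\delta Z_n}2-\frac{Z_n^2}{32M},$$

and in particular $Z_n\ge2X_n/(n\delta)$. Combining these three inequalities,

$$X_{n+1}\ge\frac{n+2}nX_n+\frac{X_n^2}{4Mn^3\delta^2}.$$

Put $\rho_n=X_n/(M\delta^2n(n+1))$. Then $\rho_n\le2$ by (13), and $\rho_{n+1}\ge\rho_n+\rho_n^2/(6n)$. If $\rho_1>0$, it follows that

$$\frac1{\rho_n}-\frac1{\rho_{n+1}}\ge\frac1{6n+\rho_n}\ge\frac1{8n}.$$

Summing over $n<M$ gives $\rho_1\le8/\ln M$, which also holds if $\rho_1=0$. So one of the $M$ profiles of level 1 has $G_1+G_2\le16\delta^2/\ln M$.

At this profile, $G_i^*$ is the relative entropy between Bernoulli laws with means $(1+p_i)/2$ and $(1+q)/2$. Pinsker's inequality and the $\chi^2$ upper bound give $\delta^2/4\le G^*\le\delta^2$. For large $M$ we therefore have $\ln(1/G^*)\le3\ln M$, and

$$G_1+G_2\le\frac{192\,G^*}{\ln(1/G^*)}.$$

Letting $M\to\infty$ makes $G^*$ arbitrarily small. ∎

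### E. Proof of Theorem 3

Put $\theta=(m-1)/m$.

*(a) Feasibility.* For $\rho>0$, let

$$\Xi(\rho)=\frac{m(\rho-1)}{\rho+m-1}-\frac{\rho^\epsilon-1}\epsilon.$$

With $v=\ln\rho$, the derivative $\Xi'$ has the sign of

$$2\ln\frac m{\mathrm e^v+m-1}+(1-\epsilon)v.$$

This function of $v$ is concave, vanishes at $0$, and has slope $1-\epsilon-2/m\ge0$ there. So $\Xi$ is nonincreasing on $(0,1]$, and its minimum on $[1,\Lambda]$ is at an endpoint. We have $\Xi(1)=0$, and $\Xi(\Lambda)\ge0$ by (6). Hence $\Xi\ge0$ on $(0,\Lambda]$.

Taking $\rho=\hat g_i/\hat g_{-i}$ gives

$$x_i-1\le\frac\epsilon\theta\Big(\frac{m\hat g_i}{\sum_j\hat g_j}-1\Big).$$

The right sides sum to zero over $i$, so the allocation is feasible.

*Incentives.* The first $n$ bids of any operator average at most $1+n^{-1/3}$. The first $n$ true loads sum to $n+o(n^{2/3})$ almost surely, by the law of the iterated logarithm for finite Markov chains. So an honest bid is replaced only finitely often.

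In a frame, operator $i$ gains $\epsilon g_i(\ln\hat g_i-\ln\hat g_{-i})$. It cannot affect honest bids of the others. Moreover,

$$g_i\ln\hat g_i\le g_i\ln g_i+\hat g_i-g_i,$$

and the expected average of $\hat g_i-g_i$ is at most $o(1)$. This proves truthfulness. Safety follows in the same way from $g_i\ln(g_i/\hat g_{-i})\ge g_i-\hat g_{-i}$.

*Gain.* Let $(1+y)g_i$ be the mean load of the other operators. Then $-1<y\le\Lambda-1$, $\mathbb E[g_iy]=0$ and $\bar g=(1+\theta y)g_i$. With $\phi(y)=y-\ln(1+y)$, we get

$$G_i=\epsilon\,\mathbb E[g_i\phi(y)],\qquad G_i^*=\mathbb E[g_i\phi(\theta y)].$$

Since $(1+s)/(1+\theta s)$ is increasing in $s$,

$$\phi(\theta y)=\theta^2\int_0^y\frac{s\,ds}{1+\theta s}\le\frac{\theta^2\Lambda}{1+\theta(\Lambda-1)}\,\phi(y).$$

This gives the stated fraction. For any fixed $0<\epsilon<1-2/m$, we have $\Xi'(1)=0$ and $\Xi''(1)>0$, so (6) holds for $\Lambda$ near $1$. The fraction can therefore be made to tend to $m(m-2)/(m-1)^2=1-1/(m-1)^2$.

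*(b)* We may assume $c>0$, so the policy is voluntary. Consider the test profiles $(p,0,\dots,0)$ with $p>0$ small. A Taylor expansion gives

$$G_1^*=\frac{\theta^2p^2}2+O(p^3),\qquad\sum_{j\ne1}G_j^*=\frac{(m-1)p^2}{2m^2}+O(p^3).$$

Put $y^\pm=a_1\pm z_1$ and

$$\chi(y)=-y-(m-1)\ln\frac{m-\mathrm e^y}{m-1}.$$

By (11) and Jensen's inequality, $\sum_{j\ne1}(a_j\pm z_j)\le-y^\pm-\chi(y^\pm)$. Averaging over the two signs,

$$0\le\sum_iH_i\le pz_1-\tfrac12\big[\chi(y^+)+\chi(y^-)\big].$$

The function $\chi$ is convex, and $\chi(y)=y^2/(2\theta)+O(|y|^3)$ near zero. So $\chi(y)$ is at least a positive constant times $\min(y^2,|y|)$. Since $|z_1|\le\max|y^\pm|$, the last display forces $y^\pm=O(p)$.

Hence $\gamma=2H_1/p^2$ and $\zeta=z_1/p$ are bounded, and they satisfy

$$\gamma\ge c\theta^2-O(p),\qquad\gamma+c\,\frac{m-1}{m^2}\le2\zeta-\frac{\zeta^2}\theta+O(p).\tag{14}$$

All implied constants depend only on $m$ and $c$.

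Apply Lemma 4 to the values $p^{(k)}=n^{-1}(1+n^{-1/2})^{k-n}$ for $0\le k\le n$. Since $\gamma$ is bounded, some $k<n$ has $\gamma(p^{(k+1)})\le\gamma(p^{(k)})+O(1/n)$. At $p=p^{(k)}$, inequality (12) then gives

$$2n^{-1/2}\zeta\le(1+n^{-1/2})^2\big(\gamma+O(1/n)\big)-\gamma,$$

so $\zeta\le\gamma+O(n^{-1/2})$.

Let $n\to\infty$ and pass to a limit point $(\gamma,\zeta)$. It satisfies $\zeta\le\gamma$, and it satisfies (14) without the error terms. The function $2\zeta-\zeta^2/\theta$ is at most $\theta$, so $\gamma<\theta$. It is also increasing for $\zeta\le\theta$, so we may replace $\zeta$ by $\gamma$. This gives

$$c\,\frac{m-1}{m^2}\le\gamma\Big(1-\frac\gamma\theta\Big),\qquad\gamma\ge c\theta^2.$$

Suppose $c>c_0=1-1/(m-1)^2$. Since $c_0\theta=(m-2)/(m-1)\ge1/2$, we have $\gamma>c_0\theta^2\ge\theta/2$. In this range $\gamma(1-\gamma/\theta)$ is decreasing. Therefore

$$c\,\frac{m-1}{m^2}<c_0\theta^2(1-c_0\theta)=c_0\,\frac{m-1}{m^2},$$

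which contradicts $c>c_0$. ∎
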